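# Parallel Optimal Transport in $\tilde O(n^2+n/\epsilon^2)$ Work and Depth Sublinear in $1/\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized parallel algorithm for optimal transport between two distributions on $n$ points, with arbitrary costs in $[0,1]$ and additive error $\epsilon\in[1/n,1]$. In the real-arithmetic PRAM model it uses $\tilde O(n^2+n/\epsilon^2)$ work and $\tilde O(\epsilon^{-3/4})$ depth. Changing one subroutine lowers the depth to $\epsilon^{-1/2}$, at the price of an $n^{o(1)}$ factor in both bounds. For $\epsilon\ge n^{-1/2}$ the work therefore matches the input size up to these factors. Earlier algorithms have depth $\tilde O(1/\epsilon)$ with work $\tilde O(n^2/\epsilon)$ [BJKS18, JST19], or depth $\tilde O(\sqrt n)$ with work $\tilde O(n^2)$ [BGJV25].

Our method follows a central path whose edge weights come from a von Neumann entropy problem. The weights assign each vertex a speed that bounds the relative change of all its slacks. These speeds make the number of steps nearly independent of $n$. They also tell the algorithm when a row of the cost matrix must be read again.

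## 1 Introduction

Optimal transport is a standard way to compare distributions in learning, statistics and vision. Given $r,c$ in the probability simplex $\Delta^n$ and $C\in\mathbb R^{n\times n}_{\ge0}$, the problem is

$$\mathrm{OPT}=\min_{X\in\mathcal U_{r,c}}\langle C,X\rangle,\qquad \mathcal U_{r,c}=\{X\ge0:\ X\mathbf 1=r,\ X^\top\mathbf 1=c\}.$$

We scale $C$ to have entries in $[0,1]$. An *$\epsilon$-approximate plan* is an $X\in\mathcal U_{r,c}$ of cost at most $\mathrm{OPT}+\epsilon$.

Jambulapati, Sidford and Tian [JST19] find such a plan in $\tilde O(1/\epsilon)$ parallel iterations, each of which reads all of $C$. Accuracy thus costs a factor $1/\epsilon$ in both depth and work. We ask whether this factor can be reduced in the depth and, at the same time, removed from the work.

### 1.1 Our Contributions

We use a PRAM with unit-cost real arithmetic, elementary functions and random sampling.

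**Theorem 1.** *Let $1/n\le\epsilon\le1$. With high probability, an $\epsilon$-approximate plan can be computed with either*

*(a) $\tilde O(n^2+n/\epsilon^2)$ work and $\tilde O(\epsilon^{-3/4})$ depth, where $\tilde O$ hides powers of $\log n$; or*

*(b) $n^{o(1)}(n^2+n/\epsilon^2)$ work and $n^{o(1)}\epsilon^{-1/2}$ depth.*

The range $\epsilon\ge n^{-1/2}$ is the one in which depth $1/\epsilon$ is at most the $\sqrt n$ depth of interior point methods. Throughout this range, the work in (a) is $\tilde O(n^2)$. That is optimal up to logarithms, since finding a permutation of zeros hidden in a matrix of ones takes $\Omega(n^2)$ probes even at constant accuracy. At $\epsilon=n^{-1/2}$, part (b) reduces the depth from $\tilde O(\sqrt n)$ to $n^{1/4+o(1)}$.

The exponents of our logarithms are large, and we make no claim about practical performance.

### 1.2 Previous Work

**Optimal transport.** The table omits logarithmic factors.

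| Year | Reference | Work | Depth | Approach |
|---|---|---|---|---|
| 2014 | [LS14] | $n^{2.5}$ | $\sqrt n$ | Interior point |
| 2018 | [DGK18] | $n^2/\epsilon^2$ | $1/\epsilon^2$ | Sinkhorn |
| 2018 | [BJKS18] | $n^2/\epsilon$ | $1/\epsilon$ | Matrix scaling |
| 2019 | [JST19] | $n^2/\epsilon$ | $1/\epsilon$ | Dual extrapolation |
| 2025 | [BGJV25] | $n^2$ | $\sqrt n$ | Robust interior point |
| 2027 | Theorem 1(a) | $n^2+n/\epsilon^2$ | $\epsilon^{-3/4}$ | Entropy weights |
| 2027 | Theorem 1(b) | $n^{o(1)}(n^2+n/\epsilon^2)$ | $n^{o(1)}\epsilon^{-1/2}$ | Entropy weights |

Diakonikolas and Kornowski [DK26] recently reached depth $\tilde O(1/\epsilon)$ for all packing and covering programs. They also showed that, for that class, this is nearly optimal among deterministic matrix-vector algorithms. Algebraic matching algorithms [MVV87] have polylogarithmic depth, but they invert $n\times n$ matrices.

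**Interior point methods.** Three ideas from this literature underlie our method.

- Lee and Sidford [LS14] reweight the barrier so that the iteration count depends on the number of vertices instead of edges.
- Mądry [Mad13] and Kathuria, Liu and Sidford [KLS20] lengthen steps for unit-capacity flows by perturbing the instance and limiting congestion.
- Van den Brand et al. [BLN+20] save work by revisiting an edge only when it has changed noticeably.

The iteration bounds in those papers are polynomial in the graph size. We use different weights, which control how many vertices are needed to cover all rapidly changing edges. Entropy has also served as a measure of graph connectivity in the cut-matching game [KKOV07]. Our vertex speeds are discrete gradients in the sense of Hajłasz [Haj96].

**Undirected flows.** Part (a) uses the parallel solver of [PS14] for symmetric diagonally dominant (SDD) systems. Part (b) uses the undirected flow algorithms of [HJL+25, RGH+22], and calls them only at constant or inverse-logarithmic accuracy.

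## 2 Overview

Section 3 gives the path-following method. Section 4 implements it while seldom reading $C$, and Section 5 rounds its output and proves Theorem 1.

### 2.1 Bounded-demand formulation

Multiply $r$ and $c$ by $n$. Split each point into the fewest equal copies of mass at most one, and pad each side to $2n$ vertices with zero masses. This gives a complete bipartite graph $(V_1\cup V_2,E)$ on $N=4n$ vertices, with demands $b\in[0,1]^V$ and costs $d\in[0,1]^E$.

Let $A$ be its unsigned incidence matrix. It suffices to solve

$$\min\{\langle d,x\rangle:\ x\ge0,\ Ax=b\}\tag{1}$$

to additive error $\epsilon n$. We use a sparse form of the rounding procedure of [AWR17].

**Fact 1.** *Given $\bar x\ge0$ and $t>0$, one can find $0\le x'\le\bar x$ and $x''\ge0$ such that $A(x'+x'')=tb$, the vector $x''$ has at most $N$ nonzeros, and $\|x''\|_1=O(\|A\bar x-tb\|_1)$. This takes $\tilde O(N+\mathrm{nnz}(\bar x))$ work and $\tilde O(1)$ depth.*

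*Proof.* Obtain $x'$ by scaling down overfull rows and then overfull columns. This removes mass at most $\|A\bar x-tb\|_1$. The remaining deficits have the same total on both sides. Lay them out as two partitions of an interval, and let $x''$ record the lengths of the intersections. ∎

### 2.2 Approach

We maintain positive slacks $s$ and a flow with marginals close to $tb$. Each iteration multiplies $t$ by $1+\alpha$, where $\alpha\approx\sqrt\epsilon$. This informal description ignores logarithms.

A step moves each dual potential by at most $\alpha$. If this would change a slack by too large a fraction, we perturb that edge's cost instead. The weights ensure that about $\alpha^2N$ vertices cover all such edges. Over $1/\alpha$ steps, the cost of any feasible plan therefore changes by about $\alpha^2N=\epsilon N$.

More precisely, we compute speeds $\xi_i$ with $\sum_i\xi_i^2\approx\alpha^2N$ such that every slack $s_{ij}$ changes by a fraction at most $\xi_i+\xi_j$. We reread row $i$ only when its accumulated speed becomes noticeable, which happens $\tilde O(N)$ times in total. Small random offsets ensure that only $\tilde O(N/\alpha)$ edges carry significant flow at any time.

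### 2.3 Notation

The routing subroutine has a parameter $\gamma=\gamma(N)\to0$, specified in Lemma 3. For a large constant $C_0$, put $L=\max\{C_0\log N,\,N^{2\gamma}\}$ and

$$\eta=L^{-13},\quad \tau=L^{-10},\quad \alpha=\sqrt\epsilon\,L^{-40},\quad \varrho=L^{11}\alpha,\quad \omega=\alpha\sqrt N,\quad t_{\max}=L^3/\epsilon,\quad s_0=1/t_{\max}.$$

We assume $N$ is large enough that $L^{100}\le N$. Smaller instances have constant size.

From here on, $\tilde O$ hides powers of $L$. The symbol $\lesssim$ hides absolute constants, which are small compared with $\sqrt L$. A quantity is *negligible* if it is $O(N^{-10})$.

Vector operations are entrywise. We write $\langle a,a'\rangle_w=\sum_ew_ea_ea'_e$ and $\|a\|_w^2=\langle a,a\rangle_w$. A superscript $+$ denotes a value after an iteration.

## 3 Main Algorithm

We first describe the two subroutines, whose proofs are in Appendices A and B.

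### 3.1 Entropy Weights

For $w\in\mathbb R^E_{>0}$ let $\mu_i=1+\frac1L\sum_{e\ni i}w_e$. Let $W$ be the symmetric matrix with $W_{ij}=w_{ij}/\sqrt{\mu_i\mu_j}$ on edges and zeros elsewhere. It is similar to a nonnegative matrix with row sums at most $L$, so $\|W\|\le L$. Define

$$R(w)=2\|w\|_1+\max_{v\in\mathbb R^V}\Big\{\sum_i\mu_i(v_i+1-\log\mu_i)-\operatorname{tr}\exp(W+\operatorname{diag}v)\Big\}.\tag{2}$$

For a symmetric matrix $B$, write $X=e^B$ and $Y=e^{B/2}$. Let $p_i$ be the $i$th column of $Y$ divided by its norm $\sqrt{X_{ii}}$. Set

$$h_i=p_i^\top Bp_i-\log X_{ii},\qquad \ell_{ij}(B)=\|p_i-p_j\|^2+\frac{h_i+h_j}{L},\qquad U_B(w)=\langle\ell(B),w\rangle+\sum_ih_i.$$

**Lemma 1 (Weight function).** *The function $R$ is smooth, and:*

*(a) $0\le R(w)\le(N+2\|w\|_1/L)\log N$.*

*(b) For every symmetric $B$, we have $h\ge0$ and $U_B\ge R$.*

*(c) If $\|w\|_1\le2NL$, then $\nabla R(w)\in[0,8]^E$. If $\|\delta\|_\infty\le\frac12$, then*
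$$R(w(1+\delta))\ge R(w)+\langle\nabla R(w),\delta\rangle_w-O(L)\|\delta\|_w^2.$$

*(d) If $\|w\|_1\le NL$ and $U\ge R$ is affine with slope $\ell\in[0,8]^E$, then $\|\ell-\nabla R(w)\|_w^2\lesssim L\,(U(w)-R(w))$.*

For $\|w\|_1\le NL$, say that $B$ is *fitted to $w$* if $B=W+\operatorname{diag}v$ with $\|v\|_\infty\le L$ and

$$\sum_i\Big(\mu_i\log\frac{\mu_i}{X_{ii}}-\mu_i+X_{ii}\Big)\le\frac{\omega^2}{L^2}.\tag{3}$$

**Lemma 2 (Fitted matrices).** *Let $B$ be fitted to $w$.*

*(a) $\ell(B)\in[0,8]^E$ and $U_B(w)-R(w)\le\omega^2$.*

*(b) For every $\Phi\in[-1,1]^V$,*
$$\sum_i\|(\Phi_iI-\operatorname{diag}\Phi)p_i\|^2\lesssim\sum_{ij\in E}w_{ij}(\Phi_i-\Phi_j)^2+\omega^2.$$

*(c) Let $\|\delta\|_\infty\le\frac12$, and let $w'$ agree with $w(1+\delta)$ except where both are at most $e^{-10L}$. If $B'$ is fitted to $w'$, then*
$$\sum_i\big(\|p_i-p_i'\|^2+(h_i-h_i')^2\big)=\tilde O(\|\delta\|_w^2+\omega^2).$$

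*(d) Suppose $m\ge N$ entries of $w$ are given and the rest are at most $e^{-10L}$. With high probability, $\tilde O(m/\alpha^2)$ work and $\tilde O(1)$ depth suffice to find a fitted $B$ and two sketches of it:*

- *a fine sketch, which for any $e$ returns $\hat\ell_e\in[0,8]$ within $\alpha$ of $\ell_e(B)$, using $\tilde O(\alpha^{-2})$ work;*
- *a coarse sketch of $\tilde O(N)$ bits, which for any $e$ returns $\ell_e(B)$ to within $1/(2L)$, using $\tilde O(1)$ work.*

*At the same cost one can estimate, to within $\alpha$ and for all $i$, the value $h_i$ and the norms appearing in (b) and (c).*

### 3.2 Routing with Bounded Congestion

For a threshold $u>0$, define the odd function $\chi_u$ by $\chi_u(z)=z$ for $0\le z\le u$ and $\chi_u(z)=u(z/u)^\gamma$ for $z>u$. Then

$$|\chi_u(z)|\le|z|,\qquad z\chi_u(z)\ge\min\{z^2,u|z|\},\qquad |\chi_u(z)|\le Lu\ \text{ if }|z|\le N^2u.\tag{4}$$

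**Lemma 3 (Routing).** *Let $H\subseteq E$, $\kappa\in(0,N^5]^H$ and $u\in[N^{-2},N]^H$. Suppose $|f|\le\kappa u/2$ and $\|f\|_{1/\kappa}^2\le N$. With high probability one can compute $\Delta\in\mathbb R^V$, with $O(\log N)$-bit entries and $\|\Delta\|_\infty\le L\varrho$, such that the following holds. On $H$, the vectors $z=A^\top\Delta$ and $\sigma=\chi_u(z)$ satisfy, up to negligible additive errors,*

$$\|\sigma\|_\kappa\le\|f\|_{1/\kappa},\qquad \langle\sigma,z\rangle_\kappa\le2\|f\|_{1/\kappa}^2,\qquad \|A(\kappa\sigma-f)\|_1\le\|f\|_{1/\kappa}^2/\varrho.$$

*The depth is $D$ and the work is $(|H|+N)D$, where*

*(a) $D=\tilde O\big(1+\sqrt{\varrho/\min_eu_e}\big)$ for $\gamma=1/\log N$;*

*(b) $D=N^{o(1)}$ for a suitable $\gamma=o(1)$.*

### 3.3 Path-Following Framework

**Scales.** Let $\Lambda$ be the set of powers of two in $[s_0,1]$. Define

$$g_\lambda(s)=\frac18+10\sqrt{\frac{s}{s+\lambda}}\quad(\lambda\in\Lambda),\qquad g_0(s)=\log\frac{s}{s_0}.$$

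The extra index $0$ keeps slacks away from zero. Each of these functions satisfies

$$0<sg'\le5,\qquad g'/2\le-sg''\le2g',\qquad s^2|g'''|\lesssim g'.\tag{5}$$

For $\lambda\in\Lambda$ we also have $g_\lambda\le\frac14$ when $s\le2^{-13}\lambda$, $g_\lambda\ge9.5$ when $s\ge9\lambda$, and $g_\lambda'\gtrsim1/\lambda$ when $s\le9\lambda$.

**Lengths.** After $k$ iterations, each scale $\lambda\in\Lambda$ has a list of matrices $B^0=0,B^1,\dots,B^k$. Put $a_0=(1-\eta)^k$ and $a_q=\eta(1-\eta)^{k-q}$ for $q\ge1$. The affine function $U_\lambda=\sum_qa_qU_{B^q}$ majorizes $R$. Call its slope $\ell^\circ_\lambda$.

The algorithm uses the estimate
$$\ell_\lambda=\sum_{q\ge k-L/\eta}a_q\hat\ell^{\,q},$$
where $\hat\ell^{\,q}$ comes from the fine sketch of $B^q$ and $\hat\ell^{\,0}=2$. Thus $\ell_\lambda\in[0,8]^E$ and $\|\ell_\lambda-\ell_\lambda^\circ\|_\infty\le2\alpha$. Set $\ell_0=0$.

**Weights and flows.** Draw independent exponential offsets $o_e$ of mean $1/L$, once. With high probability all of them are at most $1/32$, and we assume so.

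We maintain potentials $y$, perturbed costs $\tilde d$, slacks $s=\tilde d-A^\top y$, and an auxiliary flow $\nu\ge0$. The *score* of edge $e$ at index $\lambda\in\Lambda\cup\{0\}$ is $\ell_{\lambda,e}+o_e-g_\lambda(s_e)$. Define

$$w_\lambda=\exp\big(L^2(\ell_\lambda+o-g_\lambda(s))\big),\qquad x=\nu+\sum_\lambda w_\lambda g_\lambda',\qquad \kappa=\frac\nu s+\sum_\lambda w_\lambda\big(L^2(g_\lambda')^2-g_\lambda''\big).$$

By (5), $x/(2s)\le\kappa\lesssim L^2x/s$. These vectors are defined on all edges but computed only on an *active set* $H$. We also keep a flow $\bar x\approx x$ supported on $H$.

Finally, each vertex has a charge $\beta_i\ge0$ that records cost perturbations. A vertex is *live* if $\beta_i<1$, and an edge is live if both its endpoints are.

**Algorithm 1.** Start with $t=1$, $y=-5\cdot\mathbf 1$, $\tilde d=d$, $\nu=\bar x=0$, $\beta=0$ and $H=\emptyset$. While $t<t_{\max}$, do the following.

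1. For each $\lambda\in\Lambda$, append a matrix fitted to $w_\lambda$. This defines $\ell_\lambda^+$. Put $\rho_\lambda=(\ell_\lambda-\ell_\lambda^+)/\eta$ and $\rho_0=0$.
2. Obtain $x',x''$ from $\bar x,t$ by Fact 1. Set $x''$ to zero on edges that are not live.
3. Put $f^\rho=\eta L^2\sum_\lambda w_\lambda g_\lambda'\rho_\lambda$. Apply Lemma 3 on $H$ with $u=\tau s$ and
$$f=\bar x-x+\alpha x'+f^\rho.$$
Define $z=A^\top\Delta$ and $\sigma=\chi_u(z)$ on all edges.
4. Set $y^+=y+\Delta$, $s^+=s-\sigma$, $\nu^+=\nu(1+\sigma/s)+\alpha x''$ and $t^+=(1+\alpha)t$. This changes $\tilde d$ by $z-\sigma$.
5. Compute the speeds $\xi$ of Lemma 6. Call $i$ *fast* if $\xi_i\ge\tau/2$, and add $2L\varrho$ to the charge of each fast vertex.
6. Let $m_2$ be the largest potential of a live vertex of $V_2$. *Lift* each live $i\in V_1$ with $y_i<-m_2-12$ to $y_i=-m_2-11$. A lift keeps $\tilde d$ fixed on live edges and keeps $s$ fixed on the others. Then do the same with the sides exchanged.
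7. Update $H$ as in Section 4. On edges of $H\cap H^+$ whose slack was not changed by a lift, let $\bar x^+$ equal
$$x^{\rm lin}=(x+\kappa\sigma-f^\rho)\mathbf 1_H+\alpha x''.$$
On the rest of $H^+$ let $\bar x^+=x^+$, and off $H^+$ let $\bar x^+=0$.

There are $T\le L/\alpha$ iterations.

### 3.4 Convergence Analysis

We assume that all calls to Lemmas 2 and 3 succeed. We prove the following invariants by induction.

- **(I1)** $\Gamma:=\sum_{\lambda\in\Lambda}\big(U_\lambda(w_\lambda)-R(w_\lambda)\big)\le L^{32}\omega^2$.
- **(I2)** On $H$, $|\bar x-x|\le\eta x$ and $\sum_{e\in H}(\bar x_e-x_e)^2s_e/x_e\le\omega^2$.
- **(I3)** $\|A\bar x-tb\|_1\le N$ and $\langle\nu,s\rangle\le NL^2$.
- **(I4)** $s>0$ and $\|\beta\|_1\le\epsilon N/L^4$. Every live edge $ij$ has $|\tilde d_{ij}-d_{ij}|\le\beta_i+\beta_j$ and $s_{ij}\le30$.
- **(I5)** Off $H$, $\nu=0$ and all scores are at most $-10/L$.

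Initially $s\ge10$, so all weights are at most $e^{-L^2}$. Also $U_\lambda(w)=2\|w\|_1$ and $\|b\|_1=N/2$. Hence the invariants hold at the start.

The next lemmas concern an iteration up to which they have held. By (I5), edges outside $H$ contribute negligibly to every sum weighted by $w$, $x$ or $\kappa$.

**Lemma 4 (Bounded weights).** *We have $\|w_\lambda\|_1\le NL$ for every $\lambda$, $s\ge s_0/2$, and $\langle x,s\rangle\lesssim NL^2$. If $\lambda\in\Lambda$ and $s_e\le2^{-13}\lambda$, then $\ell^\circ_{\lambda,e}\le\frac13$.*

*Proof.* Fix $\lambda\in\Lambda$. Since $g_\lambda\ge\frac18$ and $o\le\frac1{32}$, an edge of weight at least $e^{-L}$ has $\ell^\circ_{\lambda,e}\ge\frac1{16}$. Lemma 1 and (I1) give

$$\tfrac1{16}\|w_\lambda\|_1-1\le U_\lambda(w_\lambda)\le(N+2\|w_\lambda\|_1/L)\log N+N.$$

Hence $\|w_\lambda\|_1\le NL$. In particular, every score at this scale is at most $1/L$, which gives the last claim.

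By (I2) and (I3), $\|x\|_1\lesssim t_{\max}N$. Since $x\ge w_0/s$, this rules out $s_e<s_0/2$. The weight $w_0$ is negligible where $s\ge2s_0$, so $\|w_0\|_1\lesssim s_0\|x\|_1+1\lesssim N$. Finally, $\langle x,s\rangle\le\langle\nu,s\rangle+5\sum_\lambda\|w_\lambda\|_1$. ∎

Below, $\|\cdot\|_w$ and $\langle\cdot,\cdot\rangle_w$ sum over both edges and scales. Let $\delta$ be the relative change of $w$ caused by steps 1 and 4.

**Lemma 5 (Size of a step).** *The call to Lemma 3 is valid, $|\sigma|\le L^{-9}s$, and*

$$\|f\|_{1/\kappa}^2\lesssim L^9\omega^2,\qquad \|\delta\|_\infty\lesssim L^{-7},\qquad \|\delta\|_w^2\lesssim L^{11}\omega^2,\qquad \langle\rho,\delta\rangle_w\lesssim L^{18.5}\omega^2.$$

*Proof.* Up to a negligible error, $\rho=\ell-\hat\ell$, where $\hat\ell$ comes from the newly appended matrix. In particular $|\rho|\le9$. Lemmas 1(d), 2(a) and 4, together with the accuracy of the sketches, give

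$$\|\rho-(\ell^\circ-\nabla R(w))\|_w\lesssim L\omega,\tag{6}$$

where the sum is over $\lambda\in\Lambda$. By Lemma 1(d) and (I1), $P:=\|\rho\|_w\lesssim L^{16.5}\omega$.

Since $\kappa\ge L^2\sum_\lambda w_\lambda(g_\lambda')^2$, Cauchy–Schwarz gives $\|f^\rho\|_{1/\kappa}\le L\eta P$. By (I2) and Lemma 4, $\|f-f^\rho\|_{1/\kappa}\lesssim L\omega$. Therefore

$$\|f\|_{1/\kappa}\le L\eta P+O(L\omega)\lesssim L^{4.5}\omega.\tag{7}$$

Moreover, $|f|\le10\eta L^2x\le\kappa u/2$. The required ranges of $\kappa$ and $u$ follow from $x\lesssim t_{\max}N$ and $s_0/2\le s\le11+2TL\varrho$. So Lemma 3 applies, and (7) also bounds $\|\sigma\|_\kappa$. By (4), $|\sigma|\le L\tau s=L^{-9}s$.

Put $\delta^0=L^2(g'\sigma-\eta\rho)$. Then $|\delta^0|\lesssim L^{-7}$, and Taylor expansion gives
$$|\delta-\delta^0|\lesssim(\delta^0)^2+L^2|g''|\sigma^2.$$
Consequently

$$\|\delta\|_w^2+\sum w|\delta-\delta^0|\lesssim L^2\|\sigma\|_\kappa^2+L^4\eta^2P^2\lesssim L^{11}\omega^2.$$

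For the last claim, the leading terms cancel:

$$\langle\rho,\delta^0\rangle_w=\frac{\langle f^\rho,\sigma\rangle}{\eta}-L^2\eta P^2\le LP\big(L\eta P+O(L\omega)\big)-L^2\eta P^2\lesssim L^{18.5}\omega^2.$$

Replacing $\delta^0$ by $\delta$ adds $O(L^{11}\omega^2)$. ∎

The next lemma applies to every edge, including those the algorithm is not currently examining.

**Lemma 6 (Vertex speeds).** *With $\tilde O(1)$ calls to Lemma 2(d), one can compute $\xi\ge0$ such that*

$$\min\{1,|z_{ij}|/s_{ij}\}\le\xi_i+\xi_j\quad\text{for all }ij\in E,\qquad \|\xi\|_2^2\lesssim L^{39}\omega^2.$$

*Proof.* Let $\phi$ equal $\Delta$ on $V_1$ and $-\Delta$ on $V_2$. Then $z_{ij}=\phi_i-\phi_j$ and $|z_{ij}|\le1$.

Fix $\lambda\in\Lambda$. Its *test functions* are $\cos(k\phi)$ and $\sin(k\phi)$ for the powers of two $k\in[1,1/\lambda]$. Every test function $\Phi$ has $|\Phi_i-\Phi_j|\lesssim\min\{1,|z_{ij}|/\lambda\}$. For each edge, some test function satisfies the reverse inequality as well.

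Using the list of matrices as it stood before step 1, define

$$\operatorname{dev}_i(\lambda,\Phi)^2=\sum_qa_q\|(\Phi_iI-\operatorname{diag}\Phi)p_i^q\|^2.$$

Suppose $s_{ij}\le2^{-13}\lambda$. By Lemma 4 and $h\ge0$, we have $\sum_qa_q\langle p_i^q,p_j^q\rangle\ge\frac56$. For each $q$,

$$(\Phi_i-\Phi_j)\langle p^q_i,p^q_j\rangle=\langle(\Phi_iI-\operatorname{diag}\Phi)p^q_i,p^q_j\rangle-\langle p^q_i,(\Phi_jI-\operatorname{diag}\Phi)p^q_j\rangle.$$

Averaging over $q$ gives $\frac56|\Phi_i-\Phi_j|\le\operatorname{dev}_i+\operatorname{dev}_j$.

Every edge with $s_{ij}\le2^{-13}$ has a scale with $2^{-14}\lambda<s_{ij}\le2^{-13}\lambda$. Every other edge has $|z_{ij}|/s_{ij}\lesssim\|\Delta\|_\infty$. So the first claim holds when $\xi_i$ is a large constant times

$$\|\Delta\|_\infty+\Big(\sum_{\lambda,\Phi}\operatorname{dev}_i(\lambda,\Phi)^2\Big)^{1/2}.$$

We use upper estimates of the deviations with error $O(\alpha)$. Only the last $L/\eta$ matrices are needed to compute them.

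It remains to bound the deviations. The matrix $B^0=0$ contributes nothing. Suppose $B^q$ was fitted to $w^q$ exactly $j$ iterations ago. Lemma 5 gives $\|\sqrt{w^q}-\sqrt{w_\lambda}\|_2^2\lesssim j^2L^{11}\omega^2$. Here we use that earlier lifts changed only weights below $e^{-L^2}$, as shown in the proof of Lemma 7. Now $w^q\le2w_\lambda+2(\sqrt{w^q}-\sqrt{w_\lambda})^2$, and the $a_q$-average of $j^2$ is $O(\eta^{-2})$. Hence Lemma 2(b) gives

$$\sum_i\operatorname{dev}_i(\lambda,\Phi)^2\lesssim\sum_ew_{\lambda,e}\min\{1,z_e^2/\lambda^2\}+L^{37}\omega^2.$$

Edges with $s_e>9\lambda$ have negligible weight. The others have $\kappa_e\gtrsim w_{\lambda,e}/(\lambda s_e)$, so (4) gives
$$\kappa_e\sigma_ez_e\gtrsim\tau\,w_{\lambda,e}\min\{1,z_e^2/\lambda^2\}.$$
By Lemmas 3 and 5, the sum over edges is $O(L^{19}\omega^2)$. There are at most $L^2$ pairs $(\lambda,\Phi)$, and $N\|\Delta\|_\infty^2\le L^{24}\omega^2$. ∎

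**Lemma 7 (Invariants).** *The iteration preserves (I1) and (I4). If the update of $H$ restores (I5), it also preserves (I2) and (I3).*

*Proof.* **(I4).** If $\sigma_e\ne z_e$, then $|z_e|>\tau s_e$, so $e$ has a fast endpoint by Lemma 6. Since $|z_e-\sigma_e|\le2L\varrho$, the new charges cover the change in $\tilde d$. Each iteration has $O(L^{59}\omega^2)$ fast vertices, so

$$\|\beta\|_1\lesssim T\cdot L^{59}\omega^2\cdot L\varrho\le L^{72}\alpha^2N=\epsilon N/L^8.$$

In particular, both sides contain live vertices.

Live edges have $-2<\tilde d_e<3$. A lift therefore leaves every slack that it changes at least $9$. So slacks stay positive, and the affected weights are at most $e^{-L^2}$ both before and after the lift.

Positivity gives $y_i+y_j\le3$ on live edges. Thus the largest live potentials on the two sides satisfy $m_1+m_2\le3$. After the lifts, every live edge has $y_i+y_j\ge-m_1-m_2-24\ge-27$, and hence $s_{ij}\le30$.

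**(I1).** At each scale $U^+=(1-\eta)U+\eta U_B$, where $B$ is the new matrix. By (6), the slope of $U^+$ minus $\nabla R(w)$ differs from $\rho$ by $O(L\omega+\eta P)=O(L^{3.5}\omega)$ in $\|\cdot\|_w$. Lemmas 1(c), 2(a) and 5 give

$$\begin{aligned}\Gamma^+&\le(1-\eta)\Gamma+\eta L\omega^2+\langle\rho,\delta\rangle_w+O\big(L^{3.5}\omega\|\delta\|_w+L\|\delta\|_w^2\big)\\&\le(1-\eta)\Gamma+O(L^{18.5}\omega^2).\end{aligned}$$

Lifts add a negligible amount, because all slopes lie in $[0,8]$. Since $\eta L^{32}=L^{19}$, (I1) is preserved.

**(I2).** On $H$, the vector $x^{\rm lin}$ is the linearization of $x^+$ before lifts, and it is exact in the $\nu$ term. Put $x_\lambda=w_\lambda g_\lambda'$ and $\pi_\lambda=L^2(\eta|\rho_\lambda|+|\sigma|/s)\lesssim L^{-7}$. By (5),

$$|x^{\rm lin}-x^+|\lesssim\sum_\lambda x_\lambda\pi_\lambda^2\lesssim L^{-14}x.$$

By Cauchy–Schwarz,

$$\sum_{e\in H}(x_e^{\rm lin}-x_e^+)^2\frac{s_e}{x_e}\lesssim\sum_{e,\lambda}s_ex_{\lambda,e}\pi_{\lambda,e}^4\lesssim L^{-10}\big(\eta^2P^2+\|\sigma\|_\kappa^2\big)\lesssim\frac{\omega^2}{L}.$$

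Before lifts, $s$ and $x$ change by factors of at most two. So (I2) holds on the edges where $\bar x^+=x^{\rm lin}$. The remaining edges of $H^+$ contribute zero.

**(I3).** The difference $\bar x^+-x^{\rm lin}$ is negligible. Indeed, it is supported on edges that enter $H$, leave $H$ or are changed by a lift, and their weights are at most $e^{-9L}$. Next,

$$x^{\rm lin}=\bar x+\alpha(x'+x'')+(\kappa\sigma-f)\mathbf 1_H.$$

At most $\|\beta\|_1$ vertices are not live, so step 2 removes mass at most $t\|\beta\|_1$ from $x''$. Hence $\|A\bar x-tb\|_1$ grows by $O(L^9\omega^2/\varrho+\alpha t\|\beta\|_1)$. Since $\sum\alpha t\lesssim t_{\max}$, the total growth from the initial value $N/2$ is $O(N/L)$.

Finally, $\nu^+s^+\le\nu s(1-\sigma^2/s^2)+60\alpha x''$ and $\|x''\|_1\lesssim N$. So $\langle\nu,s\rangle\lesssim T\alpha N\le NL$. ∎

## 4 Reading the Cost Matrix Lazily

We store $\tilde d$ and $y$, so any slack is available in constant time. The vector $\tilde d$ changes only on edges at fast or lifted vertices.

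To track the lengths, keep a vector $\zeta_\lambda$ for each $\lambda\in\Lambda$, initially zero. When a matrix is appended, let $\theta_i$ be an upper estimate, with error $O(\alpha)$, of $2\|p_i-p_i'\|+|h_i-h_i'|$ for the last two matrices in the list. Set
$$\zeta_\lambda^+=(1-\eta)\zeta_\lambda+\eta\theta.$$
The increments of the moving average $\ell_\lambda^\circ$ obey the same recursion, driven by the differences of consecutive $\ell(B^q)$. So each increment of $\ell^\circ_{\lambda,ij}$ is at most $\zeta^+_{\lambda,i}+\zeta^+_{\lambda,j}$ in absolute value.

Each vertex has a *clock*. Step 7 updates $H$ as follows.

1. Advance the clock of each vertex $i$ by $10\xi_i+\sum_\lambda\zeta^+_{\lambda,i}$.
2. *Scan* each vertex that is fast, was lifted, or has clock at least $1/L$. A scan resets the clock and computes the scores of all incident edges from the coarse sketches. It puts such an edge in $H$ if some coarse score is at least $-14/L$, and removes it otherwise.
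3. Add the support of $\nu^+$ to $H$.

A coarse score is within $1/L$ of the true score. A scan takes $\tilde O(N)$ work and $\tilde O(1)$ depth, including any changes to $\tilde d$ in that row.

**Lemma 8 (Few scans).** *This rule restores (I5). Every edge of $H$ outside the support of $\nu$ has a score of at least $-17/L$. The total number of scans is $\tilde O(N)$.*

*Proof.* Regard initialization as a scan of every vertex. By (5) and Lemma 6, step 4 changes $g_\lambda(s_{ij})$ by at most $10|\sigma_{ij}|/s_{ij}\le10(\xi_i+\xi_j)$.

Since an edge was last scanned, neither endpoint has been lifted, and each endpoint's clock has advanced by less than $1/L$. Its current scores are therefore within $3/L$ of the coarse scores computed at that scan. This proves the first two claims.

By Lemma 6, the sum of $\|\xi\|_1$ over all iterations is $\tilde O(T\sqrt N\omega)=\tilde O(N)$. At each scale, the sum of $\|\zeta_\lambda\|_1$ is at most the sum of $\|\theta\|_1$. The first vector $\theta$ contributes $O(NL)$, and each later one contributes $\tilde O(\sqrt N\omega)$ by Lemmas 2(c) and 5. So clocks and fast vertices cause $\tilde O(N)$ scans.

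Step 4 moves each potential by at most $TL\varrho\le L^{13}$ in total. All potentials are thus at least $-5-L^{13}$, and live potentials are at most $8+L^{13}$. Each lift raises a potential by at least one, so a vertex is lifted $O(L^{13})$ times. ∎

The offsets keep $H$ small: whenever many edges are nearly significant, a constant fraction of them have weight at least one. The argument combines exponential shifts, as in [MPX13], with the principle behind constraint sampling [Cla95].

**Lemma 9 (Few active edges).** *With high probability, $|H|=\tilde O(N/\alpha)$ throughout.*

*Proof.* The support of $\nu$ has at most $NT$ edges, so consider the other edges.

A *transcript* lists, for each iteration so far, the vector $\Delta$, the set of fast vertices and the coarse sketches. Together with the input, it determines the charges, lifts, slacks and coarse lengths. There are at most $e^M$ transcripts of length at most $T$, for some $M=\tilde O(NT)$ with $M\ge N$.

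Fix a transcript and an index $\lambda$. Each coarse score is then a fixed number plus $o_e$. Let $n_1$ count the coarse scores that are at least $-18/L$, and let $n_2$ count those that are at least $1/L$. Both are sums of independent indicators. By memorylessness, $\mathbb En_2\ge e^{-19}\mathbb En_1$. Chernoff bounds give $n_1\lesssim n_2+M$, except with probability $e^{-3M}$.

By a union bound, this holds for all transcripts and indices at once. It therefore holds for the actual transcript, however that depends on the offsets. In the actual run, each edge counted by $n_2$ has weight at least one, so $n_2\le NL$ by Lemma 4. By Lemma 8, every edge of $H$ outside the support of $\nu$ is counted by $n_1$ for some $\lambda$. ∎

## 5 Rounding to $\mathcal U_{r,c}$

When Algorithm 1 stops, apply Fact 1 once more and put $\hat x=(x'+x'')/t$. This vector is feasible for (1). Merging the copies of each point and dividing by $n$ gives a plan in $\mathcal U_{r,c}$.

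*Proof of Theorem 1.* Let $x^*$ be optimal for (1). Give each vertex that is not live the potential of some live vertex on its side, and put $s^\circ=d-A^\top y$. By (I4), $|s^\circ|=O(1)$ on all edges, and $|s^\circ_{ij}-s_{ij}|\le\beta_i+\beta_j$ on live edges.

A feasible flow has mass at most one at each vertex. So it puts mass at most $\|\beta\|_1$ on edges that are not live. Since $s>0$,

$$\langle s^\circ,x^*\rangle\ge-O(\|\beta\|_1),\qquad \langle s^\circ,\hat x\rangle\le\frac{\langle s,\bar x\rangle+O(\|x''\|_1)}{t}+O(\|\beta\|_1).$$

As $A\hat x=Ax^*$, Lemma 4 and the invariants give

$$\langle d,\hat x-x^*\rangle=\langle s^\circ,\hat x-x^*\rangle\lesssim\frac{NL^2}{t_{\max}}+\|\beta\|_1\lesssim\frac{\epsilon N}{L}.$$

The error is therefore at most $\epsilon n$.

By Lemma 8, the scans cost $\tilde O(N^2)$ work in total. By Lemmas 2(d) and 9, the sketches and the weights on $H$ cost $\tilde O(N/\alpha^3)$ work per iteration. Over all iterations this is $\tilde O(N/\alpha^4)=\tilde O(N/\epsilon^2)$. Apart from routing, an iteration has depth $\tilde O(1)$.

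For (a), take $\gamma=1/\log N$, so that $L=O(\log N)$. Since $\varrho/\min_eu_e=\tilde O(\epsilon^{-1/2})$, each routing call has depth $\tilde O(\epsilon^{-1/4})$. The $\tilde O(\epsilon^{-1/2})$ calls take $\tilde O(\epsilon^{-3/4})$ depth and $\tilde O(N\epsilon^{-5/4})$ work in total.

For (b), use Lemma 3(b). Then $L=N^{o(1)}$, and each call takes $N^{o(1)}$ depth and $N^{1+o(1)}\epsilon^{-1/2}$ work. ∎

## A Missing proofs from Section 3.1

We use three standard matrix inequalities.

- **Klein:** $\operatorname{tr}e^B\ge\operatorname{tr}(BZ-Z\log Z+Z)$ for $Z\succeq0$.
- **Golden–Thompson:** $\operatorname{tr}e^{B+S}\le\operatorname{tr}(e^Be^S)$.
- **Data processing** [Lin75]: $\operatorname{tr}Z(\log Z-\log Z')$ does not increase under completely positive trace-preserving maps.

Let $\mathsf m(a,b)=(e^a-e^b)/(a-b)$, extended by continuity. Then

$$\frac{e^a+e^b}{2(1+|a-b|)}\le\mathsf m(a,b)\le\frac{e^a+e^b}{2},\qquad (e^{a/2}-e^{b/2})^2\le\tfrac14(a-b)(e^a-e^b).\tag{8}$$

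In an eigenbasis of $B$ with eigenvalues $\lambda_a$, the second derivative of $\operatorname{tr}e^B$ in direction $S$ is $\sum_{a,b}S_{ab}^2\,\mathsf m(\lambda_a,\lambda_b)$. It is at most $\|YS\|_F^2$. It is at least $\|YS\|_F^2/(5L)$ when $\|B\|\le2L$.

In this appendix put $\theta_i=\sqrt{X_{ii}/\mu_i}$. Suppose $S$ is symmetric and $|S_{ij}|\le W_{ij}k_{ij}$. Column $j$ of $Y$ has norm $\theta_j\sqrt{\mu_j}$, so

$$\|YS\|_F^2\le\sum_i\frac1{\mu_i}\Big(\sum_jw_{ij}k_{ij}\theta_j\Big)^2\le L\sum_{ij\in E}w_{ij}k_{ij}^2(\theta_i^2+\theta_j^2).\tag{9}$$

A relative change $\delta$ in $w$ causes the relative change $m_i=\sum_jw_{ij}\delta_{ij}/(L\mu_i)$ in $\mu_i$. By Cauchy–Schwarz,

$$\sum_{ij\in E}w_{ij}(m_i^2+m_j^2)\le L\sum_i\mu_im_i^2\le2\|\delta\|_w^2.\tag{10}$$

### A.1 Proof of Lemma 1

The function $\Psi(v)=\operatorname{tr}e^{W+\operatorname{diag}v}-\langle\mu,v\rangle$ has positive definite Hessian. It is coercive because $X_{ii}\ge e^{v_i}$. So its minimizer $v^*$ is unique and depends smoothly on $w$. It satisfies $X_{ii}=\mu_i$. Write $B^*=W+\operatorname{diag}v^*$.

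**Parts (a) and (b).** Take any unit vectors $p_i$, and apply Klein's inequality to the Gram matrix of the vectors $\sqrt{\mu_i}\,p_i$. This matrix has the same nonzero spectrum as $Z=\sum_i\mu_ip_ip_i^\top$. We obtain

$$R(w)\le\sum_{ij\in E}w_{ij}\|p_i-p_j\|^2+\operatorname{tr}Z\log Z-\sum_i\mu_i\log\mu_i.\tag{11}$$

Taking all $p_i$ equal gives $R(w)\le\|\mu\|_1\log N$.

Now let the $p_i$ come from an arbitrary symmetric $B$. The map $S\mapsto\sum_iS_{ii}p_ip_i^\top$ is completely positive and trace preserving. It sends $\operatorname{diag}\mu$ to $Z$ and $\operatorname{diag}(X_{ii})$ to $X$. Data processing gives

$$\operatorname{tr}Z\log Z-\sum_i\mu_i\log\mu_i\le\sum_i\mu_ih_i.$$

This holds for every nonnegative vector $\mu$, and a standard basis vector gives $h_i\ge0$. Together with (11), it gives $R\le U_B$.

For $B=W+\operatorname{diag}v$, we have $h_i=v_i+(WX)_{ii}/X_{ii}-\log X_{ii}$. Evaluating (2) at this $v$ yields

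$$U_B(w)-R(w)\le\sum_i\Big(\mu_i\log\frac{\mu_i}{X_{ii}}-\mu_i+X_{ii}\Big)+\sum_{ij\in E}w_{ij}\langle p_i,p_j\rangle\frac{(\theta_i-\theta_j)^2}{\theta_i\theta_j}.\tag{12}$$

The right side vanishes at $B^*$. Hence $R(w)=U_{B^*}(w)\ge0$ and $\nabla R(w)=\ell(B^*)$.

**Part (c).** We have $v_i^*\le\log\mu_i\le L$ and
$$v_i^*=h_i+\log\mu_i-\sum_jw_{ij}\langle p_i,p_j\rangle/\mu_i\ge-L.$$
Whenever $\|v\|_\infty\le L$, we have $\|B\|\le2L$ and $X_{ii}\ge e^{-L}$, so $h_i\le3L$. Also $X$ is entrywise nonnegative, because $B$ is nonnegative off its diagonal. Thus $\ell(B)\in[0,8]^E$ for all such $B$, including $B^*$.

Along $w(1+t\delta)$, evaluate (2) at $v(t)=v^*+\log(\mu(t)/\mu)$. This gives a lower bound on $R$ that is tight at $t=0$. The bound is an affine function of $t$ minus $\operatorname{tr}e^{B(t)}$. Hence at $t=0$,

$$-R''\le\operatorname{tr}(XB'')+\|YB'\|_F^2.$$

The diagonal entries satisfy $B'_{ii}=m_i$ and $B''_{ii}\le0$. Off the diagonal,

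$$B'_{ij}=W_{ij}\big(\delta_{ij}-\tfrac12(m_i+m_j)\big),\qquad |B''_{ij}|\lesssim W_{ij}(\delta_{ij}^2+m_i^2+m_j^2).$$

Here $\theta=1$ and $W_{ij}X_{ij}\le w_{ij}$, so (9) and (10) give $-R''\lesssim L\|\delta\|_w^2$. This holds at every base point. Integrating along the segment proves (c).

**Part (d).** Apply (c) and $U\ge R$ with $\delta=-c(\ell-\nabla R(w))/L$, for a small constant $c>0$. ∎

### A.2 Proof of Lemma 2

Put $Q=\sum_i\mu_i(\theta_i-1)^2$. Relative entropy dominates squared Hellinger distance, so (3) gives $Q\le\omega^2/L^2$. Call $i$ *small* if $\theta_i<\frac12$. Small vertices have total $\mu$-mass at most $4Q$, so there are at most $4Q$ of them. Every other vertex has $X_{ii}\ge\frac14$.

**Part (a).** The range of $\ell(B)$ was shown above. In (12), the edges with no small endpoint contribute $O(LQ)$. Charge each remaining edge to its endpoint $i$ of smaller $\theta$. The total charge to $i$ is at most

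$$\sum_jw_{ij}\langle p_i,p_j\rangle\frac{\theta_j}{\theta_i}=\mu_i(p_i^\top Bp_i-v_i)\le3L\mu_i.$$

So the right side of (12) is $O(\omega^2/L)$.

**Part (b).** Let $D=\operatorname{diag}\Phi$. The second inequality of (8), applied in an eigenbasis of $B$, gives

$$\sum_iX_{ii}\|(\Phi_iI-D)p_i\|^2=\|DY-YD\|_F^2\le\tfrac14\langle DX-XD,\,DB-BD\rangle.$$

In the vertex basis, the right side equals $\frac12\sum_{ij\in E}W_{ij}X_{ij}(\Phi_i-\Phi_j)^2$. Moreover,

$$W_{ij}X_{ij}\le w_{ij}\theta_i\theta_j\le w_{ij}\big(2+(\theta_i-1)^2+(\theta_j-1)^2\big).$$

So the right side is at most $\sum_{ij\in E}w_{ij}(\Phi_i-\Phi_j)^2+O(LQ)$. This bounds the contribution of the vertices that are not small. Each small vertex contributes at most $4$.

**Part (c).** For symmetric $S$, define $[S]^2=\|YS\|_F^2+\|Y'S\|_F^2$. Put $D=B-B'$, $M=W-W'$ and $J^2=\sum_i(\sqrt{X_{ii}}-\sqrt{X'_{ii}})^2$.

Apart from the exceptional entries, whose effect is negligible, $|M_{ij}|\lesssim W_{ij}(|\delta_{ij}|+|m_i|+|m_j|)$. By (9), (10) and the bound on $Q$ for both matrices,

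$$[M]^2+J^2=\tilde O(\|\delta\|_w^2+\omega^2).$$

Use the eigenbasis of $B$ for rows and that of $B'$ for columns. Then $(X-X')_{ab}=D_{ab}\,\mathsf m(\lambda_a,\lambda_b')$, and (8) gives

$$\begin{aligned}[D]^2/L\lesssim\langle X-X',D\rangle&=\langle X-X',M\rangle+\sum_i(X_{ii}-X'_{ii})(v_i-v'_i)\\&\lesssim[D][M]+J\,[D-M].\end{aligned}$$

Therefore $[D]\lesssim L([M]+J)$. In the same bases, (8) gives $\|Y-Y'\|_F\le[D]$. It follows that $\|BY-B'Y'\|_F\lesssim L[D]$.

If $i$ is small for neither matrix, then $p_i$ and $h_i$ change by at most $O(L)$ times the changes in the $i$th columns of $Y$ and $BY$. Each of the other $O(\omega^2/L^2)$ vertices contributes $O(L^2)$. Summing proves (c).

**Part (d).** We sketch matrix exponentials as in [AK07]. Omitting the unlisted weights and using a Taylor polynomial of degree $O(L)$ changes $Y$ by at most $e^{-5L}$ in norm. This is harmless, because every column of $Y$ has norm at least $e^{-L/2}$.

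Multiply a fresh Gaussian matrix with $\tilde O(\alpha^{-2})$ columns by $Y$, $BY$, $Y\operatorname{diag}\Phi$ and $Y'$. By the Johnson–Lindenstrauss lemma, this gives every $X_{ii}$ to relative error $\alpha/L^3$, and every other stated quantity to additive error $\alpha$. We clip the estimates $\hat\ell_e$ to $[0,8]$. For the coarse sketch, use $\tilde O(1)$ columns and round the normalized vectors and the values $h_i$ to $O(\log N)$ bits.

It remains to find $v$. By Golden–Thompson,

$$\Psi(v+a)-\Psi(v)\le G(a):=\sum_i\big(X_{ii}(e^{a_i}-1)-\mu_ia_i\big).$$

Starting at $v=0$, repeatedly minimize $G$ subject to $v+a\in[-L,L]^V$, using the estimates of $X_{ii}$. This is a coordinatewise update. The estimation error costs $O(\alpha^2L^{-6}\|\mu\|_1)=O(\omega^2/L^6)$ in $G$.

Let $\mathrm{gap}=\Psi(v)-\Psi(v^*)$ and $a=(v^*-v)/(2L)$, so that $\|a\|_\infty\le1$. The exponential is entrywise monotone on matrices that are nonnegative off the diagonal. Hence each $X_{ii}$ changes by a factor at most $e$ along the segment from $v$ to $v+a$. Convexity and the Hessian lower bound give, for a constant $c>0$,

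$$\langle\nabla\Psi(v),a\rangle+\frac cL\sum_iX_{ii}a_i^2\le-\frac{\mathrm{gap}}{2L}.$$

It follows that $G(ca/L)\le-c\cdot\mathrm{gap}/(2L^2)$. The initial gap is $e^{O(L)}$, so after $O(L^3)$ updates it is $O(\omega^2/L^4)$. Finally, the left side of (3) equals $-\min_aG(a)$, which is at most the gap. ∎

## B Missing proofs from Section 3.2

### B.1 The routing objective

Discard the edges with $\kappa_e<N^{-40}$, which has a negligible effect. Flip the signs of the coordinates in $V_2$, so that $z$ is a vector of potential differences. Let $\Xi_e$ be the primitive of $\chi_{u_e}$ that vanishes at zero. With $\vartheta=N^{-30}$, define

$$F(\Delta)=\sum_{e\in H}\big(\kappa_e\Xi_e(z_e)-f_ez_e\big)+\Pi(\Delta),\qquad \Pi(\Delta)=\vartheta\sum_i\cosh(\Delta_i/\varrho).$$

The first sum is at least $-\frac12\|f\|_{1/\kappa}^2$. So $F(\Delta)\le F(0)+1$ implies $\|\Delta\|_\infty\le L\varrho/2$.

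At the minimizer, $A(\kappa\sigma-f)=-\nabla\Pi$. Wherever $z_e\ne\sigma_e$, we have $|f_e|\le\kappa_e|\sigma_e|/2$, and $z_e-\sigma_e$ has the sign of $\sigma_e$. Taking the inner product of the optimality condition with $\Delta$ therefore gives

$$\|\sigma\|_\kappa^2+\tfrac12\langle\sigma,z-\sigma\rangle_\kappa+\langle\nabla\Pi,\Delta\rangle\le\langle f,\sigma\rangle\le\|f\|_{1/\kappa}\|\sigma\|_\kappa.$$

All three terms on the left are nonnegative. Also $\varrho\|\nabla\Pi\|_1\le\langle\nabla\Pi,\Delta\rangle+2N\vartheta$. The three inequalities of Lemma 3 follow.

The function $F$ is $N^{-O(1)}$-strongly convex, and the quantities in the lemma are $N^{O(1)}$-Lipschitz in $\Delta$. So it suffices to minimize $F$ to a small inverse-polynomial error and round the result.

### B.2 Proof of Lemma 3(a)

We combine acceleration with electrical flows, as in [LRS13]. Continue each $\chi_{u_e}$ linearly beyond $|z|=2L\varrho$, which leaves the minimizer unchanged. Add $N^{-C}\|\Delta\|^2/2$ to the objective for a sufficiently large constant $C$, and put $M=A\operatorname{diag}(\kappa)A^\top+N^{-C}I$.

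Then $F-\Pi$ is $1$-smooth in the norm $\sqrt{\Delta^\top M\Delta}$. In the same norm it is strongly convex with parameter at least $\gamma\min\{1,\min_eu_e/(2L\varrho)\}$. Accelerated proximal gradient descent needs $\tilde O(1+\sqrt{\varrho/\min_eu_e})$ steps, and it tolerates inverse-polynomial errors in them [SRB11].

After rescaling, a proximal step solves
$$Ma+\vartheta'\sinh a=q,$$
where $q$, $\vartheta'$ and $1/\vartheta'$ are polynomially bounded. We solve this by Newton's method with an $\ell_\infty$ analysis, similar to that of [LST26]. Start from $a=0$ with a polynomially large coefficient $\theta$ in place of $\vartheta'$, and maintain

$$|Ma+\theta\sinh a-q|\le\tfrac1{10}\theta\cosh a.$$

Dividing $\theta$ by at most $1.1$ raises the constant $\frac1{10}$ to at most $\frac14$. Suppose the constant is $c\le\frac14$. The Newton matrix $M+\operatorname{diag}(\theta\cosh a)$ has a nonnegative inverse and row sums at least $\theta\cosh a$. So the Newton step has $\ell_\infty$ norm at most $c$. By Taylor expansion, the constant after the step is at most $c^2$.

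Thus $O(\log N)$ Newton steps reach $\theta=\vartheta'$ and inverse-polynomial accuracy. Applying the invariant at a coordinate of largest $|a_i|$ shows that $\cosh a$ stays polynomially bounded. Each step is therefore an SDD system with polynomial condition number. The algorithm of [PS14] solves it to inverse-polynomial accuracy in nearly linear work and polylogarithmic depth. ∎

### B.3 Proof of Lemma 3(b)

We use two results on undirected graphs with $m$ edges and polynomially bounded integer data. Our data will lie between $N^{-O(1)}$ and $N^{O(1)}$, so scaling and rounding lose only constant factors.

- **Budgeted flow** [HJL+25, Theorem 1.1]. Given capacities, lengths, two terminals and a cost budget, one can find a flow that respects the capacities and the budget and has value within a factor $1+1/\log m$ of the maximum. This takes $m^{1+o(1)}$ work and $m^{o(1)}$ depth.
- **Transshipment** [RGH+22]. Given lengths $l$ and a demand $q$, one can find potentials $\phi$ with $|\phi_i-\phi_j|\le l_{ij}$ on every edge and with $\langle q,\phi\rangle$ at least half the minimum uncapacitated cost of routing $q$. This takes nearly linear work and polylogarithmic depth.

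We need dual potentials for the capacitated problem. We extract them by multiplicative length updates, in the style of [GK07].

Consider a network of polynomial size with capacities $k$, lengths $l$, a demand $q$, and a ground vertex adjacent to all other vertices. Call a pair $(K,D)$ *feasible* if some flow routes $q$ with congestion at most $K$ and cost at most $D$. Write

$$\mathcal H(\phi)=\sum_{e=ij}k_e\big(|\phi_i-\phi_j|-l_e\big)_+.$$

Feasibility of $(K,D)$ implies $\langle q,\phi\rangle\le D+K\mathcal H(\phi)$ for every $\phi$.

**Lemma 10.** *Given an infeasible pair $(K,D)$, one can find $\phi$ with $\langle q,\phi\rangle\ge D/N^{o(1)}$ and $\mathcal H(\phi)=O((D/K)\log N)$. This takes $mN^{o(1)}$ work and $N^{o(1)}$ depth.*

*Proof.* We first build an approximate feasibility test. Attach a source and a sink by zero-cost edges whose capacities are the positive and negative parts of $q$. If a pair is feasible, one budgeted flow call routes all but an $O(1/\log N)$ fraction of $q$ in $\ell_1$. The remaining demand is feasible for a constant multiple of the pair, so we can repeat. After $O(\log N/\log\log N)$ calls, the remainder is small enough to send through the ground vertex. The test therefore either certifies infeasibility or routes $q$ within a factor $K_0=N^{o(1)}$ of both bounds.

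Put $M=\exp\sqrt{\log K_0\log N}$. Add extra lengths $\pi_e$, initially a tiny inverse polynomial. We work in epochs, each of which replaces the infeasible pair $(K,D)$ by $(MK,D/K_0)$.

Within an epoch, test the new pair under the lengths $l+\pi$. If the test certifies infeasibility, the epoch ends. Otherwise it returns a flow $f$ with congestion at most $K_0MK$ and cost at most $D$. In that case set

$$\pi_e\leftarrow\pi_e\Big(1+\frac{|f_e|}{k_eK_0MK}\Big)$$

and test again.

Each update raises $\langle k,\pi\rangle$ by at most $D/(K_0MK)$, so $\pi$ stays polynomially bounded. Hence the average of the first $J$ flows of the epoch has congestion $O(K_0MK\log N/J)$. Under the lengths at the start of the epoch, this average costs at most $D$. Since $(K,D)$ was infeasible, $J=O(K_0M\log N)$. The epoch thus raises $\langle k,\pi\rangle$ by $O((D/K)\log N)$. These amounts decrease geometrically from one epoch to the next.

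After $O(\log N/\log M)$ epochs, the congestion bound exceeds $\|q\|_1/\min_ek_e$, so every acyclic routing satisfies it. The cost bound has fallen only by a factor $M^{O(1)}=N^{o(1)}$. Return the transshipment potentials for the lengths $l+\pi$. They have the stated value and satisfy $\mathcal H(\phi)\le\langle k,\pi\rangle$. ∎

We now minimize $F$ by iterative refinement [AKPS19], assuming $\gamma\ge1/\log N$. Let $\Delta$ be a point with $F(\Delta)\le F(0)$, and put $q=-\nabla F(\Delta)$. Define

$$\psi_e(a)=\kappa_ea^2\Big(\frac{u_e}{\max\{u_e,|z_e|\}+|a|}\Big)^{1-\gamma},\qquad \psi_i(a)=\vartheta\cosh\Big(\frac{\Delta_i}{\varrho}\Big)\frac{a^2}{\varrho^2}+N^C\Big(|a|-\frac\varrho2\Big)_+,$$

where $C$ is a large constant. Regard $\psi_i$ as belonging to an edge from $i$ to a ground vertex of potential zero. Let $\Theta(\phi)$ be the sum of all these functions, evaluated at the potential differences of $\phi$.

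**Comparison with $F$.** The Bregman divergence of $\kappa_e\Xi_e$ between $z_e$ and $z_e+a$ lies between $\gamma\psi_e(a)/2$ and $O(\psi_e(a))$. To see this, note that $\chi_u'(x)$ lies between $\gamma$ and $1$ times $(u/\max\{u,|x|\})^{1-\gamma}$. This gives the lower bound. It also gives the upper bound when $|a|\le\frac12\max\{u_e,|z_e|\}$. For larger $|a|$, use that the divergence is at most $2\kappa_e|a|\,\chi_{u_e}(\max\{u_e,|z_e|\}+|a|)$. Therefore

$$\gamma\,\Theta(\phi)\lesssim F(\Delta+\phi)-F(\Delta)+\langle q,\phi\rangle\lesssim\Theta(\phi).\tag{13}$$

The lower bound holds for $\|\phi\|_\infty\le\varrho/2$, and the upper bound for $\|\phi\|_\infty\le\varrho$. Each $\psi$ also satisfies $\psi(ta)\le t^{1+\gamma}\psi(a)$ for $t\in[0,1]$.

**A good direction exists.** Let $G$ be the largest power of two not exceeding $(F(\Delta)-\min F)/(4L)$. Until the desired accuracy is reached, $G$ has only $O(\log N)$ possible values. We try all of them and keep the best result.

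Let $\Delta^*$ be the minimizer of $F$. By convexity and (13), the direction $\phi=(\Delta^*-\Delta)/(4L)$ has $\langle q,\phi\rangle\ge G+\Omega(\gamma)\Theta(\phi)$. Scaling it down if necessary gives a direction $\phi^\circ$ with

$$\Theta(\phi^\circ)\le G,\qquad \langle q,\phi^\circ\rangle=\Omega(G/\log N).$$

**Finding a direction.** Replace each edge by $O(\log N)$ parallel edges, one for each power of two $a\in[N^{-C'},2]$, where $C'$ is a large constant. The edge for $a$ has length $a$ and capacity $\psi(a)/a$. The ground vertex balances $q$.

Since $\psi(a)/a$ is increasing, $\mathcal H(\phi)=O(\log N)\,\Theta(\phi)$. Conversely, for $\|\phi\|_\infty\le2$ we have $\Theta(\phi/4)\le\mathcal H(\phi)+G$. This follows by choosing $a$ between a quarter and a half of each potential difference. Differences below $4N^{-C'}$ contribute at most $G$ in total.

The direction $\phi^\circ$ shows that $(c/\log^2N,\ cG/\log N)$ is infeasible for a small constant $c>0$. Lemma 10 returns potentials with $\mathcal H=O(G\log^2N)$. The high-capacity ground edges force these potentials to be at most $2$ in absolute value. Scaling them down by $O(\log^2N)$ gives $\phi$ with

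$$\Theta(\phi)\le G,\qquad \langle q,\phi\rangle\ge G/K_1,$$

where $K_1=N^{o(1)}$ is at least $3$ and does not depend on $\gamma$. In particular $\|\phi\|_\infty\le\varrho$.

**Progress.** By (13), for $t\in[0,1]$,

$$F(\Delta+t\phi)-F(\Delta)\le-tG/K_1+O(t^{1+\gamma}G).$$

Choose $t=(C''K_1)^{-1/\gamma}$ for a large constant $C''$. Then $F$ decreases by at least $tG/(2K_1)$.

Finally, set $\gamma=\sqrt{\log K_1/\log N}$. Then $1/\log N\le\gamma=o(1)$ and $t=N^{-o(1)}$. Each round removes an $N^{-o(1)}$ fraction of the optimality gap, so $N^{o(1)}$ rounds reach inverse-polynomial accuracy. ∎
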